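# Sub-Sampled Inverse Approximations: Matching Bounds for Condition Numbers up to $n^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate inverses serve as pre-conditioners, and sub-sampled methods build them from small products $U^TAV$ at a cost of one unit per output entry. This work determines how good such a pre-conditioner $H$ can be in the worst case. Let $A$ be a symmetric $n\times n$ matrix with spectrum in $[1/\kappa,1]$, where $2\le\kappa\le n^2$. Let $N=n(n+1)/2$, and allow $q\le N-2$ exact entries. The smallest condition number of $HA$ that a randomized adaptive algorithm can guarantee with probability $2/3$ is

$$\Big(1+\Theta\big(\sqrt{\kappa\,(1-q/N)}\big)\Big)^2 .$$

The lower bound allows arbitrary linear measurements of $A$, and the upper bound uses only sub-samples. For the same range of $\kappa$, the optimum after $k<n$ matrix-vector products is $\Theta(1+\kappa(1-k/n)^2)$.

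## 1 Introduction

An approximation $H\approx A^{-1}$ accelerates an iterative method to the extent that $HA$ is better conditioned than $A$. When access to $A$ is expensive, the question is how much conditioning a given amount of access can buy.

Azzam [1] approximates $A$ from sub-samples

$$U^TAV\in\mathbb R^{s_1\times s_2} \tag{1.1}$$

and proves convergence rates that do not depend on $A$. Chapter 3 of [1] derives three inverse approximations from these updates (SS1SMW, SSInv and SSInvP). It notes that inversion amplifies errors in the least dominant eigenspace, and counters this by filtering and power iteration. The inverse methods are tested numerically, but no rate is proved for them.

This work finds the limit for all such methods. Write $N=n(n+1)/2$, and let

$$\delta=1-q/N$$

be the fraction of the matrix left unmeasured after $q$ entries. For spectra in $[1/\kappa,1]$, with $2\le\kappa\le n^2$ and $q\le N-2$, the best condition number $K^*$ of $HA$ that can be guaranteed with probability $2/3$ satisfies

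$$\big(1+c\sqrt{\kappa\delta}\big)^2\le K^*\le\big(1+C\sqrt{\kappa\delta}\big)^2. \tag{1.2}$$

In this range, measuring half of the matrix improves the worst-case condition number by at most a constant factor, whatever weights, filters or accelerations are used. A bounded condition number is reached when $\delta$ falls to order $1/\kappa$. From then on the optimal relative error is of order $\sqrt{\kappa\delta}$. Inverting an optimal approximation of $A$ and applying perturbation theory gives only $O(\kappa\sqrt\delta)$.

Section 2 describes an algorithm and proves the upper bound, which holds for every $\kappa$. Section 3 proves the lower bound and derives the consequences.

### 1.1 Work Estimates

As in [1], the sub-sample (1.1) costs $s_1s_2$. Equivalently, each scalar $u^TAv$ costs one *entry*. This is the vector-matrix-vector model of [13]. The lower bound also allows any *linear measurement* $\langle M,A\rangle_F$ at unit cost.

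An algorithm with budget $q$ makes at most $q$ measurements. Each measurement, and the output $H$, is a Borel function of a random seed and the earlier responses. Arithmetic is exact and free, and storage is unrestricted.

### 1.2 Relationship to Algorithms and Bounds in the Literature

Gower and Richtárik [6] prove linear convergence for quasi-Newton inverse approximations built from samples $AU$. Nyström pre-conditioners [4, 5] need few samples when the spectrum decays. Both lines of work give upper bounds for particular constructions.

The closest lower bound is due to Braverman, Hazan, Simchowitz and Woodworth [2]. They show that estimating the least eigenvalue of a Wishart matrix needs $\Omega(n)$ matrix-vector products, because the unexplored Schur complement is again Wishart. Sharp product bounds for linear systems appear in [3, 14]. Such results obstruct pre-conditioning from few products. They yield at most $n$ as a lower bound on entries, and the Schur complement structure does not survive general measurements.

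Kacham and Woodruff [8] treat adaptive linear measurements, and bound the number of rounds needed for low rank recovery. Kerger [9] uses volumes of affine sections to bound exact function-value queries in convex optimization. None of these results gives either side of (1.2).

The lower bound here modifies the Wishart ensemble used in [2] and applies a dilation argument to it. The upper bound combines deflation [12], Chebyshev filtering and the randomized range finder [7] with a random stopping rule and a completion step.

### 1.3 Notation

SPD means symmetric positive definite, $\preceq$ is the Loewner order, and $\|\cdot\|$ is the spectral norm. Put $N_r=r(r+1)/2$, so that $N=N_n$, and

$$\mathcal A_\kappa=\{A=A^T\in\mathbb R^{n\times n}:\ \kappa^{-1}I\preceq A\preceq I\}.$$

For SPD $H$ and $A$, let $\operatorname{cond}(HA)=\lambda_{\max}(HA)/\lambda_{\min}(HA)$. An algorithm *attains $K$ on $\mathcal A_\kappa$* if, for every $A\in\mathcal A_\kappa$, it returns an SPD matrix $H$ with $\operatorname{cond}(HA)\le K$ with probability at least $2/3$.

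A Gaussian matrix has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are absolute and fixed.

## 2 Inverse Approximation

### 2.1 Randomized Algorithms for Inverse Approximation

The algorithm rests on a dichotomy. If few eigenvalues lie near the bottom of the spectrum, they can be deflated cheaply. If many do, a random Schur complement is already well conditioned. In both cases the unmeasured part of $A$ can be confined to a well conditioned block, where absolute accuracy implies relative accuracy.

#### 2.1.1 Elimination

The algorithms maintain a decomposition

$$A=R+ZSZ^T. \tag{2.1}$$

Here $R\succeq0$ is known, $Z\in\mathbb R^{n\times r}$ is known and has orthonormal columns, and $S$ is an unknown SPD matrix. Initially $R=0$, $Z=I$ and $S=A$. Since $S=Z^T(A-R)Z$, an entry $u^TSv$ costs one entry of $A$, and a product with $S$ costs one product with $A$.

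Suppose that $S$ is multiplied by $k$ adaptively chosen independent vectors, orthonormalized as they arrive to give $X=[x_1|\cdots|x_k]$. By symmetry, the components of $Sx_i$ along $x_1,\dots,x_{i-1}$ are already known. So $Sx_i$ costs $r-i+1$ entries, and $SX$ costs $N_r-N_{r-k}$.

Complete $X$ to an orthogonal matrix $[X|X_\perp]$. The ranges of $S^{1/2}X$ and $S^{-1/2}X_\perp$ are orthogonal complements. Adding their projectors and multiplying by $S^{1/2}$ on both sides gives

$$S=SX(X^TSX)^{-1}X^TS+X_\perp S'X_\perp^T,\qquad S'=(X_\perp^TS^{-1}X_\perp)^{-1}.$$

To *eliminate* the range of $X$ is to absorb the first, known, term into $R$ and to replace $(Z,S)$ by $(ZX_\perp,S')$. Elimination has three properties.

- **(E1)** Reducing $S$ to order $r$ costs $N-N_r$ entries in total, or $n-r$ products.
- **(E2)** The new $S^{-1}$ is a compression of the old one. Hence $\|S^{-1}\|$ and $\operatorname{Tr}S^{-1}$ never increase, and $S\preceq I$ is preserved.
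- **(E3)** If $\alpha S\preceq\hat S\preceq\beta S$ with $0<\alpha\le1\le\beta$, then $B=R+Z\hat SZ^T$ satisfies $\alpha A\preceq B\preceq\beta A$.

#### 2.1.2 Randomized Deflation (DEF)

For $\mu\ge4$, let $\ell$ be the largest odd integer not exceeding $\sqrt\mu/2$, so that $\ell\ge\sqrt\mu/6$. Define the polynomial $\phi_\mu$, of degree $(\ell-1)/2$, by

$$\phi_\mu(\sin^2\vartheta)=\frac{\sin(\ell\vartheta)}{\sin\vartheta}.$$

Algorithm 1 reduces $A\in\mathcal A_\mu$ to a block of order $m$. Its parameters are

$$t=C_0m,\qquad \mu_j=2^{-j}\mu,\qquad L_j=100(j+1)^2,\qquad b_j=260^2L_j^4\,t .$$

The integer $C_0$ is fixed in the proof of Theorem 4, and $C_1=2\cdot260^2C_0\sum_{j\ge0}L_j^32^{-j/2}$. Boxed values count entries.

**Algorithm 1** DEF: Randomized Deflation

**Require:** $A\in\mathcal A_\mu$ and $m\ge1$, with $n\ge C_1m\sqrt\mu$.

1. For each level $j=0,1,\dots$ with $\mu_j\ge4$:
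   - Draw $J$ uniformly from $\{1,\dots,L_j\}$.
   - Perform up to $J$ *rounds*. A round draws a Gaussian $G$ with $b_j$ columns, computes $Y=\phi_{\mu_j}(S)G$, and eliminates the column span of $G,SG,\dots,S^{\deg\phi_{\mu_j}}G$.
   - A round *passes* if $\|Y\|_F^2\le2b_jt\mu_j$. As soon as a round passes, move to the next level.
   - If none of the $J$ rounds passes, go to step 2.
2. Draw a Gaussian $G$ with $m$ columns and eliminate $\operatorname{range}(G)^\perp$.
3. **Return** the decomposition (2.1), with $S$ of order $m$. $\quad\boxed{N-N_m}$

The products that form $Y$ are among those used for the elimination. A round eliminates at most $b_j\sqrt{\mu_j}$ dimensions, and

$$\sum_jL_jb_j\sqrt{\mu_j}\le\tfrac12C_1m\sqrt\mu\le n/2.$$

So even if all $L_j$ rounds were run at every level, the order of $S$ in step 1 would remain at least $n/2$. This is at least $4t$, and at least $b_j$ for every level in use.

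**Remark 1.** A round that does not pass indicates that $\operatorname{Tr}S^{-1}$ was large before the round, but its own elimination may destroy that property. The random choice of $J$ makes it unlikely that this happens in the last round.

#### 2.1.3 Tied-Block Completion (TBC)

The second algorithm measures $S$ in a random basis, except for the average of its diagonal blocks. Averaging makes the missing part close to a multiple of the identity.

**Algorithm 2** TBC: Tied-Block Completion

**Require:** symmetric $S$ of order $m=hD$, with $h\ge1$ and $D\ge2$.

1. Draw $Q=[Q_1|\cdots|Q_h]$ from Haar measure on $SO(m)$, with $Q_i\in\mathbb R^{m\times D}$. Write $S_{ij}=Q_i^TSQ_j$ and $M=h^{-1}\sum_iS_{ii}$.
2. Measure $S_{ij}$ for $i<j$. $\quad\boxed{\tbinom h2D^2}$
3. For $i\ge2$, measure the upper triangle of $(Q_i+Q_1)^TS(Q_i-Q_1)$. $\quad\boxed{(h-1)N_D}$
4. Measure the $(1,1)$ entry of the block $S_{11}$. $\quad\boxed{1}$
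5. **Return** $\hat S=S-Q\big(I_h\otimes(M-M_{11}I_D)\big)Q^T$, where $M_{11}$ is the $(1,1)$ entry of $M$. $\quad\boxed{\boxed{N_m-N_D+1}}$

The output is computable from the measurements. The matrix in step 3 equals $S_{ii}-S_{11}+S_{1i}-S_{i1}$, so steps 2 and 3 determine every symmetric difference $S_{ii}-S_{11}$. They therefore determine $Q^TSQ-I_h\otimes M$, and step 4 then determines $M_{11}$.

### 2.2 Error Analysis

#### 2.2.1 Mathematical Preliminaries

**Lemma 2** (Standard Estimates). *Let $G$ be a Gaussian matrix and $g$ a Gaussian vector.*

**(a)** *For fixed $X,Y$, $\ \mathbf E\|XGY\|\le\|X\|\|Y\|_F+\|X\|_F\|Y\|$.*

**(b)** *If $G$ is $r\times(r+p)$ with $r,p\ge2$, then $\mathbf E\|G^+\|_F^2=r/(p-1)$ and $\mathbf E\|G^+\|\le e\sqrt{r+p}/p$.*

**(c)** *Let $X$ be $r\times r$, let $G$ have an even number $b$ of columns with $4\le b\le r$, and let $P$ be the orthogonal projector onto the range of $XG$. Then $\mathbf E\|(I-P)X\|\le9\|X\|_F/\sqrt b$.*

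**(d)** *For SPD $X$, $\ \Pr\big(|g^TXg-\operatorname{Tr}X|>\tfrac14\operatorname{Tr}X\big)\le2\exp(-c\operatorname{Tr}X/\|X\|)$.*

**(e)** *If $f$ is $L$-Lipschitz on $SO(m)$ in the Frobenius norm and $Q$ is Haar distributed, then $\Pr(|f(Q)-\mathbf Ef|>u)\le2\exp(-cmu^2/L^2)$.*

**(f)** *There is a set of at most $9^r$ unit vectors $x\in\mathbb R^r$ such that $\|X\|\le2\max_x|x^TXx|$ for every symmetric $X$ of order $r$.*

Parts (a) and (b) are [7, Propositions 10.1 and 10.2]. Part (c) follows from [7, Theorem 10.6] with target rank and oversampling both $b/2$, which gives the bound $(1+\sqrt2)\sigma_{b/2+1}(X)+2e\|X\|_F/\sqrt b$. Parts (d), (e) and (f) are Bernstein's inequality, concentration on $SO(m)$ and the usual $\frac14$-net [15, Sections 2.8, 5.2 and 4.4].

**Lemma 3** (Filter Bounds). *If $\mu\ge4$ and $\mu^{-1}I\preceq S\preceq I$, then*

$$\phi_\mu(S)^2\preceq S^{-1}\preceq\frac\mu4I+49\,\phi_\mu(S)^2 .$$

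*Proof.* Let $x=\sin^2\vartheta$ be an eigenvalue of $S$, with $0<\vartheta\le\pi/2$. Then $x\phi_\mu(x)^2=\sin^2(\ell\vartheta)\le1$, which is the first inequality. The second is immediate if $x\ge4/\mu$. If $1/\mu\le x\le4/\mu$, then $\sqrt x\le\vartheta\le\frac\pi2\sqrt x$ gives $\frac16\le\ell\vartheta\le\frac\pi2$. Hence $x\phi_\mu(x)^2\ge\sin^2\frac16\ge\frac1{49}$. □

#### 2.2.2 Approximation Theorems

**Theorem 4** (Conditioning after DEF). *Let $A\in\mathcal A_\mu$ and $n\ge C_1m\sqrt\mu$. With probability at least $0.95$, the block $S$ left by Algorithm 1 has condition number at most $9$.*

*Proof.* *One round.* Consider a round at level $j$ that starts from $S$ with $\|S^{-1}\|\le\mu_j$ and produces $S'$. Call the round *sound* if

- it passes and $\|S'^{-1}\|\le\mu_j/2$, or
- it does not pass and $\operatorname{Tr}S^{-1}\ge t\mu_j$.

Let $T=\|\phi_{\mu_j}(S)\|_F^2$. The variable $\|Y\|_F^2$ has mean $b_jT$ and variance at most $2b_jT^2$. By Chebyshev's inequality it lies in $[\frac12b_jT,\frac32b_jT]$ except with probability $8/b_j$. On this event, a round that does not pass has $\operatorname{Tr}S^{-1}\ge T\ge t\mu_j$ by Lemma 3, and a round that passes has $T\le4t\mu_j$.

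Suppose that $T\le4t\mu_j$, and let $P$ project onto the range of $Y$. By Lemma 2(c) and Markov's inequality,

$$\|(I-P)\phi_{\mu_j}(S)\|\le\sqrt{\mu_j}/14$$

except with probability $252\sqrt{t/b_j}$. The eliminated space contains the range of $Y$, so $X_\perp^T=X_\perp^T(I-P)$. Lemma 3 then gives

$$\|S'^{-1}\|\le\mu_j/4+49\,\|X_\perp^T\phi_{\mu_j}(S)\|^2\le\mu_j/2.$$

The round is therefore unsound with probability at most $260\sqrt{t/b_j}=L_j^{-2}$.

*One level.* Condition on the state at the start of level $j$, and assume $\|S^{-1}\|\le\mu_j$. Imagine running all $L_j$ rounds regardless of the tests, producing $S_0,S_1,\dots,S_{L_j}$. This sequence is independent of $J$, and the algorithm follows an initial part of it. By (E2) the bound for one round applies throughout. So all rounds are sound except with probability $1/L_j$.

Also by (E2), at most one index $i$ satisfies

$$\operatorname{Tr}S_{i-1}^{-1}\ge t\mu_j>\operatorname{Tr}S_i^{-1}.$$

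The probability that $J$ is this index is at most $1/L_j$.

Exclude both exceptional events. If some round passes, the level ends with $\|S^{-1}\|\le\mu_{j+1}$. Otherwise round $J$ is sound and does not pass, so $\operatorname{Tr}S_{J-1}^{-1}\ge t\mu_j$. Since $J$ is not the index above, $\operatorname{Tr}S_J^{-1}\ge t\mu_j$ as well.

*All levels.* The exceptional probabilities sum to at most $\sum_j2/L_j<0.04$. Outside these events, step 2 begins with

$$\operatorname{Tr}S^{-1}\ge t\,\|S^{-1}\|. \tag{2.2}$$

This has just been shown when step 1 stops early. If instead the levels are exhausted, then $\|S^{-1}\|<4$, while $S\preceq I$ gives $\operatorname{Tr}S^{-1}\ge n/2\ge4t$.

*The last elimination.* Let $r$ be the order of $S$ at the start of step 2. Both $X=S^{-1}$ and $X=I_r$ have $\operatorname{Tr}X/\|X\|\ge C_0m$. By Lemma 2(d) and (f), both satisfy

$$\|G^TXG-(\operatorname{Tr}X)I_m\|\le\tfrac12\operatorname{Tr}X$$

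except with probability $4\cdot9^me^{-cC_0m}$. Fix $C_0$ so that this is at most $0.01$ for all $m\ge1$.

The eigenvalues of the new $S^{-1}$ are values of the quotient $y^TG^TS^{-1}Gy/y^TG^TGy$. They therefore lie between $\frac13$ and $3$ times $\operatorname{Tr}(S^{-1})/r$. □

**Theorem 5** (Error of TBC). *There is a constant $C_2\ge1$ such that, with probability at least $0.95$, the output of Algorithm 2 satisfies $\|S-\hat S\|\le C_2\|S\|/(9h)$.*

*Proof.* Put $\bar\lambda=\operatorname{Tr}(S)/m$. Then

$$\|S-\hat S\|=\|M-M_{11}I\|\le2\|M-\bar\lambda I\|.$$

Fix a unit vector $x\in\mathbb R^D$. The matrix $X=I_h\otimes x$ has $h$ orthonormal columns, and

$$f(Q):=x^TMx=h^{-1}\operatorname{Tr}\big[(QX)^TS\,QX\big].$$

Each column of $QX$ is uniform on the sphere, so $\mathbf Ef=\bar\lambda$. Moreover,

$$|f(Q)-f(Q')|\le h^{-1}\|S\|\,\|(Q-Q')X\|_F\,\|(Q+Q')X\|_F\le2h^{-1/2}\|S\|\,\|Q-Q'\|_F.$$

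Since $m/h=D$, Lemma 2(e) gives $\Pr(|f-\bar\lambda|>u\|S\|/h)\le2e^{-cu^2D}$. By Lemma 2(f), $\|M-\bar\lambda I\|\le2u\|S\|/h$ except with probability $2\cdot9^De^{-cu^2D}$. Take $u$ to be a large absolute constant. □

**Theorem 6** (Upper Bound). *For all $n\ge1$, $\kappa\ge1$ and $0\le q\le N-1$, a sub-sampled algorithm with budget $q$ attains $(1+C\sqrt{\kappa\delta})^2$ on $\mathcal A_\kappa$.*

*Proof.* Let $D=\lceil\sqrt{2(N-q)}\,\rceil$. Then $2\le D\le3n\sqrt\delta$ and $N_D-1\ge N-q$. Put

$$C_3=6C_1C_2,\qquad \mu_*=\frac1{4C_3^2\delta}.$$

First let $A\in\mathcal A_\mu$ with $1\le\mu\le\mu_*$. Then

$$\frac n{C_1D\sqrt\mu}\ge\frac1{3C_1\sqrt{\mu\delta}}\ge1,$$

so the integer part $h$ of the left side satisfies $h\ge1/(6C_1\sqrt{\mu\delta})$. Run Algorithm 1 with $m=hD$, and then Algorithm 2 on the remaining block. The total cost is $N-N_D+1\le q$.

By Theorems 4 and 5, $\|S-\hat S\|\le(C_2/h)\lambda_{\min}(S)$ with probability at least $0.9$. By (E3), $B=R+Z\hat SZ^T$ then satisfies

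$$(1-\epsilon)A\preceq B\preceq(1+\epsilon)A,\qquad \epsilon=C_3\sqrt{\mu\delta}\le\tfrac12. \tag{2.3}$$

Return $H=B^{-1}$, or $H=I$ if $B$ is not SPD. There are three cases.

- If $\kappa\le\mu_*$, take $\mu=\kappa$. Then $\operatorname{cond}(HA)\le(1+\epsilon)/(1-\epsilon)\le(1+2\epsilon)^2$.
- If $1<\mu_*<\kappa$, apply the procedure with $\mu=\mu_*$ to the shifted matrix
$$\tilde A=A+(I-A)/\mu_*\in\mathcal A_{\mu_*},\qquad A\preceq\tilde A\preceq(1+\kappa/\mu_*)A. \tag{2.4}$$
Then $\operatorname{cond}(HA)\le3(1+\kappa/\mu_*)\le24C_3^2\kappa\delta$.
- If $\mu_*\le1$, return $H=I$. Then $\operatorname{cond}(HA)\le\kappa\le4C_3^2\kappa\delta$.

In each case $C=5C_3$ suffices. □

## 3 Theoretical Lower Bound

### 3.1 The Input Distribution

Fix $n\ge2$ and an integer $1\le s\le n$, and put $a=s^2/n$. For SPD $A$ define

$$F(A)=s\log\det(I+aA^{-1})=s\int_0^a\operatorname{Tr}\big[(A+xI)^{-1}\big]\,dx. \tag{3.1}$$

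The integral shows that $F$ is positive, convex and decreasing in the Loewner order. It also gives

$$F(A+aI)\le sa\operatorname{Tr}\big[(A+aI)^{-1}\big]\le F(A),\qquad F(A/2)\le2F(A). \tag{3.2}$$

The hard input has the log-concave density

$$p(A)\ \propto\ e^{-\operatorname{Tr}A-F(A)}=\frac{\det(A)^s}{\det(A+aI)^s}\,e^{-\operatorname{Tr}A},\qquad A\succ0, \tag{3.3}$$

which is a matrix Kummer distribution.

The barrier $F$ keeps the condition number of order at most $n^2/s^2$, yet its typical size is only $O(s^2)$. Dilating a set of consistent inputs multiplies its volume by a factor exponential in the number of unmeasured dimensions. If these inputs share a good pre-conditioner, the dilation changes $F$ too little to offset the gain.

### 3.2 Mathematical Preliminaries

**Lemma 7** (Typical Inputs). *There is a constant $C_4\ge1$ such that, under (3.3), the convex set*

$$\mathcal T=\{A:\ (a/C_4)I\preceq A\preceq C_4nI,\ \ F(A)\le C_4s^2\}$$

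*has probability at least $3/4$.*

*Proof.* Let $W_{r,j}=\frac12GG^T$, with $G$ Gaussian of size $r\times(r+1+2j)$. Two Wishart facts are used [11, Theorems 3.2.1 and 3.2.11]. The density of $W_{r,j}$ is proportional to $\det(W)^je^{-\operatorname{Tr}W}$. For fixed $Q$ with $r$ orthonormal columns, $(Q^TW_{n,j}^{-1}Q)^{-1}$ has the law of $W_{r,j}$.

*Size of $F$.* Write $W_0=W_{n,0}$, and obtain $W_s=W_{n,s}$ by adding $2s$ columns to $G$. The matrix $a(W_0+aI)^{-1}-a(W_s+aI)^{-1}$ has rank at most $2s$ and is at most $I$. Lemma 2(b) gives $\mathbf E\operatorname{Tr}W_s^{-1}=n/s$. Therefore

$$a\,\mathbf E\operatorname{Tr}\big[(W_0+aI)^{-1}\big]\le2s+an/s=3s.$$

Restrict to the event $W_0\succ aI$ and shift the variable of integration. Jensen's inequality and (3.2) then give

$$\mathbf E\,e^{-F(W_0)}\ge e^{-na}\,\mathbf E\,e^{-F(W_0+aI)}\ge e^{-4s^2}.$$

For $A\sim p$ one has $\mathbf E\,e^{F(A)}=1/\mathbf E\,e^{-F(W_0)}$. Hence $\mathbf EF(A)\le4s^2$.

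*Extreme eigenvalues.* Given $A\sim p$, let $Y=(2A+2aI)^{-1/2}G$, where $G$ is an independent $n\times2s$ Gaussian matrix. The joint density of $(A,Y)$ is proportional to

$$\det(A)^s\exp\big(-\operatorname{Tr}[\Sigma A]-a\|Y\|_F^2\big),\qquad \Sigma=I+YY^T.$$

Thus $W=\Sigma^{1/2}A\Sigma^{1/2}$ has the law of $W_{n,s}$ and is independent of $Y$. Since $\Sigma\succeq I$, Lemma 2(a) gives

$$\mathbf E\|A\|^{1/2}\le\mathbf E\|W\|^{1/2}\le C\sqrt n.$$

Let $Q$ be an orthonormal basis of the range of $Y$. Almost surely it has $r=\min(n,2s)\ge2$ columns. Then

$$\|A^{-1}\|=\|W^{-1/2}\Sigma W^{-1/2}\|\le\|W^{-1}\|+\|Y\|^2\,\|Q^TW^{-1}Q\|.$$

Lemma 2(b), applied to $W_{n,s}$ and $W_{r,s}$, gives

$$\mathbf E\|W^{-1}\|^{1/2}\le C\sqrt n/s=C/\sqrt a,\qquad \mathbf E\big[\|Q^TW^{-1}Q\|^{1/2}\,\big|\,Y\big]\le C/\sqrt s .$$

Lemma 2(a) and (3.2) give

$$\mathbf E\|Y\|\le\sqrt{s/a}+\mathbf E\sqrt{F(A)/(2sa)}\le3\sqrt{s/a}.$$

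Together these show $\mathbf E\|A^{-1}\|^{1/2}\le C/\sqrt a$. Markov's inequality for $F(A)$, $\|A\|^{1/2}$ and $\|A^{-1}\|^{1/2}$ completes the proof. □

By Gram–Schmidt, the measurement matrices of an algorithm may be taken symmetric and orthonormal. A redundant or unused measurement is replaced by a new orthogonal one, which only adds information. After $N-d$ measurements, the symmetric matrices consistent with the responses form an affine space of dimension $d$, called the *leaf*.

**Lemma 8** (Conditioning on a Leaf). *Let $A$ have density $p$, and let a deterministic algorithm make $N-d$ adaptive orthonormal measurements. Given the responses, $A$ has density proportional to $p$ with respect to Lebesgue measure on the leaf.*

*Proof.* Extend the measurements to an orthonormal basis $M_1,\dots,M_N$, where the last $d$ matrices depend only on the first $N-d$ responses. The map $A\mapsto z=(\langle M_i,A\rangle_F)_i$ is a norm-preserving Borel bijection, with inverse $A(z)=\sum_iz_iM_i$.

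Suppose for the moment that $A$ is a standard Gaussian element of the space of symmetric matrices. By induction on $i$, given $z_1,\dots,z_i$, the component of $A$ orthogonal to $M_1,\dots,M_i$ is standard Gaussian on that complement. So $z$ is standard Gaussian. The map preserves both Gaussian measure and the norm, and hence preserves Lebesgue measure.

For $A\sim p$, the vector $z$ therefore has density $p(A(z))$. Once its first $N-d$ coordinates are fixed, the other $d$ parametrize the leaf isometrically. □

**Lemma 9** (Dilation). *Let $\nu$ be a probability measure with density proportional to (3.3) on an affine space of dimension $d\ge1$. Let $\mathcal K$ be a bounded Borel set of SPD matrices in this space, with $\nu(\mathcal K)>0$ and mean $\bar A=\mathbf E_\nu[A\mid\mathcal K]$. Let $\tau>0$, and suppose that $A_\tau=A+\tau(A-\bar A)$ is SPD for every $A\in\mathcal K$. Then*

$$d\log(1+\tau)\le\log\frac1{\nu(\mathcal K)}+\mathbf E_\nu\big[F(A_\tau)-F(A)\,\big|\,\mathcal K\big].$$

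*Proof.* The map $A\mapsto A_\tau$ is a bijection of the affine space with Jacobian $(1+\tau)^d$. The image of $\mathcal K$ has measure at most one, so

$$1\ge(1+\tau)^d\,\nu(\mathcal K)\,\mathbf E_\nu\Big[e^{-\tau\operatorname{Tr}(A-\bar A)-F(A_\tau)+F(A)}\,\Big|\,\mathcal K\Big].$$

Apply Jensen's inequality. The trace term has mean zero. □

### 3.3 Lower Bound Theorem

**Theorem 10** (Lower Bound). *Let $2\le\kappa\le n^2$ and $0\le q\le N-2$. If a randomized algorithm with $q$ adaptive linear measurements attains $K$ on $\mathcal A_\kappa$, then $K\ge(1+c\sqrt{\kappa\delta})^2$.*

*Proof.* *Choice of a leaf.* Take $s=\min\{n,\lceil C_4n/\sqrt\kappa\rceil\}$. Since $\kappa\le n^2$, this satisfies $s\le2C_4n/\sqrt\kappa$. Draw $A$ from (3.3) and run the algorithm on

$$\Phi(A)=\begin{cases}A/(C_4n),&\kappa\ge C_4^2,\\[2pt] \frac12\big(I+A/(C_4n)\big),&\kappa<C_4^2.\end{cases}$$

In both cases $\Phi(\mathcal T)\subset\mathcal A_\kappa$, and in the second case $s=a=n$. A measurement of $\Phi(A)$ is equivalent to a measurement of $A$.

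Reveal $\operatorname{Tr}A$ as one further measurement. The leaves then have dimension $d=N-q-1\ge\delta N/2$. Since $N\ge n^2/2$,

$$\frac d{s^2}\ge\frac{\kappa\delta}{16C_4^2}. \tag{3.4}$$

By Lemma 7, with probability at least $\frac34\cdot\frac23=\frac12$ the matrix $A$ lies in $\mathcal T$ and the algorithm succeeds. Fix a seed for which this remains true. By Lemma 8 there is a leaf $\mathcal L$, with output $H$ and conditional law $\nu$ as in Lemma 9, for which

$$\mathcal K_0=\{A\in\mathcal L\cap\mathcal T:\ \operatorname{cond}(H\Phi(A))\le K\}$$

has $\nu(\mathcal K_0)\ge\frac12$. This set is convex, because $\lambda_{\max}-K\lambda_{\min}$ is a convex function of $H^{1/2}\Phi(A)H^{1/2}$. Let $A_0$ be its mean under $\nu$.

*First estimate: $K-1\ge c\min\{1,\sqrt{\kappa\delta}\}$.* For $A,A'\in\mathcal K_0$ there are $\theta,\theta'>0$ with

$$\theta H^{-1}\preceq\Phi(A)\preceq K\theta H^{-1},\qquad \theta'H^{-1}\preceq\Phi(A')\preceq K\theta'H^{-1}.$$

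The two matrices have equal trace, so $\theta\le K\theta'$ and $\Phi(A)\preceq K^2\Phi(A')$. The same holds with $A$ and $A'$ exchanged, which gives

$$\pm\big(\Phi(A)-\Phi(A')\big)\preceq(K^2-1)\Phi(A').$$

It follows that

$$\pm(A-A')\preceq\eta A',\qquad \eta=2C_4^2(K^2-1).$$

This is immediate in the first case of $\Phi$. In the second case use $\Phi(A')\preceq I\preceq(C_4/n)A'$. Averaging over $A'$ gives $\pm(A-A_0)\preceq\eta A_0$.

Suppose that $\eta\le1/8$, and apply Lemma 9 to $\mathcal K_0$ with $\tau=3$. The matrix $A_\tau=A_0+4(A-A_0)$ is SPD. For $x\ge0$, the matrix

$$E=(A_0+xI)^{-1/2}(A-A_0)(A_0+xI)^{-1/2}$$

has norm at most $\eta$ and mean zero on $\mathcal K_0$. Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le\frac12$,

$$(I+4E)^{-1}\preceq(1+32\eta^2)I-4E.$$

Take the trace against $(A_0+xI)^{-1}$, average over $\mathcal K_0$, and integrate over $x$ as in (3.1). The result is

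$$\mathbf E_\nu[F(A_\tau)\mid\mathcal K_0]\le(1+32\eta^2)F(A_0).$$

By convexity, $F(A_0)\le\mathbf E_\nu[F(A)\mid\mathcal K_0]\le C_4s^2$. Lemma 9 now gives

$$d\log4\le\log2+32C_4s^2\eta^2.$$

As $d\ge1$, this forces $\eta\ge c\sqrt d/s$. So in every case $\eta\ge\min\{1/8,\,c\sqrt d/s\}$, and (3.4) gives the first estimate.

*Second estimate: $K\ge c\kappa\delta$.* If $\kappa<C_4^2$, this follows from $K\ge1$. Otherwise $\operatorname{cond}(HA)\le K$ on $\mathcal K_0$.

Put $\theta=\lambda_{\max}(HA_0)$, so that $A_0\preceq\theta H^{-1}$. Choose $w$ with $w^TH^{-1}w=1$ and $w^TA_0w=\theta$, and set

$$\mathcal K=\{A\in\mathcal K_0:\ w^TAw\ge\theta\}.$$

A log-concave distribution gives mass at least $1/e$ to every closed half-space containing its mean (Grünbaum's inequality, in the form of [10, Lemma 5.12]). The restriction of $\nu$ to $\mathcal K_0$ is log-concave, so $\nu(\mathcal K\mid\mathcal K_0)\ge1/e$. All matrices involved are SPD, so the mean $\bar A$ of $\mathcal K$ satisfies $\bar A\preceq eA_0$.

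Every $A\in\mathcal K$ has $\lambda_{\max}(HA)\ge\theta$, and therefore

$$A\succeq\frac\theta KH^{-1}\succeq\frac{A_0}K\succeq\frac{\bar A}{eK}.$$

Take $\tau=1/(2eK)$. Then $A_\tau\succeq A-\tau\bar A\succeq A/2$, and (3.2) gives $F(A_\tau)-F(A)\le F(A)\le C_4s^2$. Lemma 9 yields

$$\frac d{4eK}\le d\log(1+\tau)\le\log(2e)+C_4s^2\le(2+C_4)s^2.$$

With (3.4), this is the second estimate.

*Conclusion.* Put $y=\kappa\delta$. If $y$ exceeds a large constant, the second estimate gives $K-1\ge c(\sqrt y+y)$. Otherwise the first estimate does. Taking $c\le1$, it follows that $K\ge(1+\frac c2\sqrt y)^2$. □

**Remark 11.** Theorem 10 also restricts outputs that are not SPD. For invertible $H$, let $P=(H^TH)^{1/2}$. Then $PA$ and $HA$ have the same singular values, so $\operatorname{cond}(PA)\le\sigma_{\max}(HA)/\sigma_{\min}(HA)$. In particular, a guarantee $\|I-HA\|\le\epsilon<1$, in the spectral or the Frobenius norm, is subject to Theorem 10 with $K=(1+\epsilon)/(1-\epsilon)$.

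### 3.4 Optimal Rates

Theorems 6 and 10 together prove (1.2). Solving them for $q$ gives the cost of a prescribed accuracy.

**Corollary 12** (Optimal Work). *Let $2\le\kappa\le n^2$ and $0<\epsilon\le1$. For sub-samples and for linear measurements, the least budget $q_\epsilon$ that attains $1+\epsilon$ on $\mathcal A_\kappa$ satisfies*

$$\big\lfloor c\,\epsilon^2N/\kappa\big\rfloor\le N-q_\epsilon\le1+C\epsilon^2N/\kappa .$$

**Corollary 13** (Sampled Algorithms). *Let $2\le\kappa\le n^2$ and $0\le k<n$. The best value attained on $\mathcal A_\kappa$ with $k$ adaptive matrix-vector products is $\Theta\big(1+\kappa(1-k/n)^2\big)$.*

*Proof.* By Section 2.1.1, $k$ products can be simulated with $N-N_{n-k}$ entries. This corresponds to $\delta=N_{n-k}/N\ge(1-k/n)^2$, so Theorem 10 gives the lower bound for $k\le n-2$. For $k=n-1$ the lower bound is trivial, because $1+\kappa/n^2\le2$.

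For the upper bound, put $m=n-k+1\le2(n-k)$ and $\mu_*=(n/(C_1m))^2$. If $\mu_*\le1$, return $I$. Otherwise run Algorithm 1 on the shifted matrix (2.4), which takes $k-1$ products. Use the last product to read one diagonal entry $\theta$ of $S$, and set $\hat S=\theta I$. Since $\lambda_{\min}(S)\le\theta\le\lambda_{\max}(S)$, Theorem 4 and (E3) give $\operatorname{cond}(B^{-1}\tilde A)\le9$. Return $H=B^{-1}$.

In both cases $\operatorname{cond}(HA)\le9(1+\kappa/\mu_*)$ with probability at least $0.95$. □

**Remark 14.** For $q\le N-2$, the optimal worst-case spectral error in approximating a matrix $0\preceq A\preceq I$ itself is $\Theta(\sqrt\delta)$. The upper bound is (2.3) applied to $(I+A)/2$, and is trivial when $\delta$ is too large for (2.3). The lower bound is Theorem 10 with $\kappa=2$. For $2\le\kappa\le\min\{n^2,1/\delta\}$, the unavoidable amplification of error under inversion is therefore of order $\sqrt\kappa$.

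**Remark 15.** Randomization is essential. For any $\kappa>1$, no deterministic algorithm with $q\le N-2$ attains less than $\kappa$.

To see this, run the algorithm on $A_0=\frac12(1+\kappa^{-1})I$. Its measurements vanish on some two-dimensional space. The odd continuous function $\lambda_{\max}(E)+\lambda_{\min}(E)$ has a zero on the unit circle of that space. Scale this $E$ so that its extreme eigenvalues are $\pm\frac12(1-\kappa^{-1})$. Then $A_\pm=A_0\pm E$ lie in $\mathcal A_\kappa$ and produce the same $H$. Since $A_+^{-1}A_-$ has both $\kappa$ and $1/\kappa$ as eigenvalues, $\operatorname{cond}(HA_+)\operatorname{cond}(HA_-)\ge\kappa^2$.

## 4 Conclusions and Future Works

### 4.1 Conclusions

For $2\le\kappa\le n^2$ and $q\le N-2$, the best worst-case condition number obtainable from $q$ entries is $(1+\Theta(\sqrt{\kappa\delta}))^2$. The bound covers the inverse methods of [1] and every modification of them that accesses $A$ linearly. In this range, arbitrary linear measurements improve on sub-samples by constant factors at most. Substantial gains from a small fraction of the entries must come from further structure in $A$, such as spectral decay.

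### 4.2 Future Works

For $\kappa>n^2$ the upper bound still holds, but the lower bound is proved only with $n^2$ in place of $\kappa$. The optimum in that range is left open. So is the optimum for the relative Frobenius residual plotted in [1].

The algorithm of Section 2 serves to show that the lower bound is sharp. Its constants are large, it stores $O(n^2)$ numbers, and it has not been tested numerically. It is also adaptive, and whether (1.2) can be attained with sub-samples drawn in advance, as they are in SS1SMW, is not settled here.
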